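# Transfer Learning for Functional Mean Estimation from Few Source Subjects: Covariance Spectrum and Unseen Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known minimax rates for transfer learning of a functional mean contain the term $1/n$, where $n$ is the number of source subjects. This paper asks whether the target sample can remove this term by correcting the sampling error of the sources. Under an independent design, we find the minimax rate up to constants for every envelope on the spectrum of the unknown source covariance. No smoothness of the curves or eigenfunctions is assumed. For a covariance of fixed rank, $1/n$ becomes $(\log n)/n^2$, the cost of factors that no sampled subject displays. If the curves are also Gaussian, a bounded number of subjects suffices.

A data-driven algorithm attains these rates without logarithmic loss, while no estimator that is affine in the source responses improves on $1/n$. Under a common design, the improvement is impossible on a target grid fixed in advance. It becomes possible when the grid is chosen after the sources have been seen.

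## 1. Introduction

The mean of a random curve is usually estimated from noisy measurements at finitely many times. Cai and Yuan (2011) determined the optimal rates when the subjects share their measurement times and when each subject has its own random times. Both rates contain the reciprocal of the number of subjects, even if all curves vary along a single direction.

Cai, Kim and Pu (2024) studied transfer learning for this problem. They assume that source samples are available whose means differ from the target mean by smooth functions. Their method estimates the average source mean and then fits a smooth correction to the target sample. Its risk includes $1/n$, where $n$ is the total number of source subjects, and they show that this term is necessary in their model. Useful transfer therefore appears to require many source subjects, however densely each one is measured.

A simple example suggests otherwise. Suppose that a few patients are monitored continuously, while a large target cohort is measured only at occasional visits. If the source curves have the form $X_i=f^{[s]}+\xi_i\phi$, their average misses $f^{[s]}$ by an amount of order $n^{-1/2}$. Yet $f^{[s]}$ lies exactly on the line through any two distinct source curves, however rough $\phi$ is. The target sample has to supply only one additional coefficient.

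We therefore ask how many source subjects transfer requires when the individual curves are used, and how the answer depends on their covariance.

### 1.1. Problem formulation

We use the model of Cai, Kim and Pu (2024). The target sample and the $K$ source samples are

$$
\begin{aligned}
Y^{[t]}_{ij}&=X^{[t]}_i(T^{[t]}_{ij})+\epsilon^{[t]}_{ij} &&(i\le n_t,\ j\le m_t),\\
Y^{[s,k]}_{ij}&=X^{[s,k]}_i(T^{[s,k]}_{ij})+\epsilon^{[s,k]}_{ij} &&(i\le n_s,\ j\le m_s,\ k\le K).
\end{aligned}
$$

The curves are jointly measurable processes on $[0,1]$, and the errors are centered. All curves and errors are independent. Within a sample, the curves share one law and the errors share one law. Put

$$n=Kn_s,\qquad N_s=m_sn,\qquad N_t=m_tn_t.$$

Let $f$ be the target mean and $f^{[s,k]}$ the source means. Write $\mathcal H_s$ for the functions bounded by $M$ that are Hölder of order $s$ with constant $L$. We assume

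$$f,\ f^{[s,k]}\in\mathcal H_\alpha,\qquad f-f^{[s,k]}\in\mathcal H_\beta .$$

Every centered curve $Z=X-\mathbb EX$ and every error is sub-Gaussian. After rescaling, this means

$$\sup_x\mathbb E e^{Z(x)^2}\le2,\qquad \mathbb Ee^{\epsilon^2}\le2 .$$

Fix $\kappa\ge1$. Under an **independent design**, the design points are independent of each other and of everything else. They have unknown densities $\eta_t$ in the target and $\eta_s$ in the sources, with values in $[1/\kappa,\kappa]$.

Under a **common design**, all source subjects share a deterministic grid whose gaps, including those at the boundary, are at most $\kappa/m_s$. The target subjects share another grid. We call it *fixed* if it is deterministic. We call it *guided* if the statistician chooses it from the source data and independent randomization.

Let $\nu$ be the source design measure, that is, $\eta_s(x)\,dx$ or the uniform distribution on the source grid. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues, on $L^2(\nu)$, of the average of the $K$ source covariances. For any sequence $1=\tau_0\ge\tau_1\ge\cdots\ge0$, let $\mathcal P_\tau$ consist of the laws above that satisfy

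$$\sum_{j>J}\lambda_j\le\tau_J\qquad\text{for all }J\ge0 .$$

The choice $\tau\equiv1$ imposes no restriction. Let $\mathcal G_\tau\subset\mathcal P_\tau$ be the subclass whose source curves are Gaussian with the same covariance in every source. Neither class restricts the target covariance further.

### 1.2. Our contribution

For $x\ge0$, define

$$
\begin{aligned}
R_{\rm C}(x)&=\frac1{n_t}+m_t^{-2\alpha}\wedge\Big\{m_t^{-2\beta}+m_s^{-2\alpha}+N_s^{-\frac{2\alpha}{2\alpha+1}}+x\Big\},\\
R_{\rm I}(x)&=\frac1{n_t}+N_t^{-\frac{2\alpha}{2\alpha+1}}\wedge\Big\{N_t^{-\frac{2\beta}{2\beta+1}}+N_s^{-\frac{2\alpha}{2\alpha+1}}+x\Big\},
\end{aligned}
$$

where the minimum is taken before adding $1/n_t$. Up to logarithms, the rates of Cai, Kim and Pu are $R_{\rm C}(1/n)$ and $R_{\rm I}(1/n)$.

Our main result is that, under an independent design and for every $\tau$, the minimax risk over $\mathcal P_\tau$ has exact order $R_{\rm I}(\Psi_{\rm I})$, where

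$$
\Psi_{\rm I}=\min_{0\le J\le n}\Big\{\frac{\tau_J}{n}+\frac J{N_t}+\mu(J)\Big\},\qquad
\mu(J)=\frac{J\log(en/J)}{n^2},\quad \mu(0)=0. \tag{1}
$$

The first term is the source sampling error outside $J$ leading directions. The second is the cost of fitting those directions to the target sample. The third comes from types of subject so rare that they are absent from the source samples. It is an analogue of the missing mass of Good (1953), and its logarithm is necessary.

We also show that:

- One estimator attains this rate without knowing $\alpha$, $\beta$ or $\tau$.
- For Gaussian sources, the term $\mu(J)$ disappears.
- Estimators that are affine in the source responses cannot improve on $R_{\rm I}(1/n)$, even at rank one.
- A fixed target grid cannot improve on $R_{\rm C}(1/n)$, whereas a guided grid can.

Among related papers, Wilk and Holzmann (2026) develop two-sample inference for one dense and one sparse sample, based on residuals from the estimated dense mean. Horiguchi, Ma and Szabó (2023) estimate one subject's curve in a two-level Gaussian model. Their rate has no parametric term in the number of subjects, but their eigenfunctions are known and also define the smoothness of the mean. Here the eigenfunctions are unknown and may be as rough as the mean or rougher.

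Regression on auxiliary curves to absorb latent factors is familiar from synthetic control (Abadie, Diamond and Hainmueller, 2010) and from the reconstruction of partially observed curves (Ofner and Hörmann, 2023). Reiß and Wahl (2020) and Milbradt and Wahl (2019) obtain sharp reconstruction bounds for principal components under sub-Gaussian conditions on the standardized scores. Such conditions exclude the rare types behind $\mu(J)$. To our knowledge, the rate (1) and the lower bounds for unknown factors are new.

### 1.3. Organization and notation

Section 2 treats the common design and Section 3 the independent design. Section 4 discusses limitations, and Section 5 contains all proofs.

The norms of $L^2[0,1]$ and $L^2(\nu)$ are $\|\cdot\|$ and $\|\cdot\|_\nu$. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$. We write $P_V$ for the orthogonal projection onto $V\subset L^2[0,1]$, and

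$$\mathfrak R(\mathcal Q)=\inf_{\hat f}\sup_{\mathcal Q}\mathbb E\|\hat f-f\|^2 .$$

For a guided grid, the infimum also runs over the rule that chooses the grid.

Fix an integer $d\ge\alpha\vee\beta$. Let $S_D$ be the space of piecewise polynomials of degree at most $d$ on $D$ equal cells. By Taylor's theorem, each $g\in\mathcal H_s$ with $s\le d$ is within $CD^{-s}$ of $S_D$ in supremum norm. In the theorems and proofs, constants depend only on $\alpha,\beta,L,M,\kappa,d$, and in particular not on $\tau$.

## 2. Transfer from few source subjects under a common design

### 2.1. Methodology and upper bound

We use the sources to construct a linear space that nearly contains $f$. The construction applies to both designs. Let $c_1=1/(32\kappa d^2)$.

**Algorithm 1: the source space $V(D,b,q)$.** The inputs are positive integers, and $n\ge3$. Under a common design, require $D\le c_1m_s$.

1. Randomly permute the $n$ source subjects and form disjoint groups $I_0,I_1,I_2$ of size $\bar n=\lfloor n/3\rfloor$.
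2. Let $\varphi$ be the vector of cellwise Legendre polynomials, normalized to be an orthonormal basis of $S_D$. Let $\hat G$ be the average of $\varphi(T)\varphi(T)^\top$ over the design points of $I_0$. Obtain $\tilde G$ by raising every eigenvalue below $c_1$ to $c_1$.
3. For $i\in I_1\cup I_2$, compute
$$W_i=(I-P_{S_b})\Big[\varphi^\top\tilde G^{-1}\frac1{m_s}\sum_jY_{ij}\varphi(T_{ij})\Big].$$
4. Let $\hat E$ be the span of the $q$ leading eigenfunctions of $\sum_{i\in I_1}W_i\otimes W_i$, or its range if the rank is smaller. Break ties by a fixed rule that depends only on this operator.
5. With $\bar W$ the average of the $W_i$ over $I_2$, output $V=S_b+\operatorname{span}(\bar W)+\hat E$.

The first two summands of $V$ correspond to a smooth correction and an estimated source mean. The third lets the target sample correct the error of that estimate.

**Proposition 2.1 (Approximation by the source space).** *Let $\rho=b^{-2\beta}+D^{-2\alpha}+D/N_s$, and suppose $J=0$ or $2J+2\le q$. Under either design,*

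$$
\mathbb E\operatorname{dist}^2(f,V)\lesssim
\begin{cases}
\rho+\tau_J/n+\mu(J)&\text{over }\mathcal P_\tau,\text{ if }J\le n,\\
\rho+\tau_J/n&\text{over }\mathcal G_\tau,\text{ if }J\le n/40 .
\end{cases}
$$

To fit an element of $V$, the target grid must distinguish its elements. We use the sampling scheme of Dolbeault and Chkifa (2023), which builds on Batson, Spielman and Srivastava (2012).

**Lemma 2.2 (Dolbeault and Chkifa).** *If $\dim V\le m/8$, one can construct random points $T_1,\dots,T_m$ and positive weights $s_1,\dots,s_m$ such that*

$$\sum_js_jg(T_j)^2\ge\|g\|^2\quad(g\in V),\qquad \mathbb E\sum_js_jg(T_j)^2\le4\|g\|^2\quad(g\in L^2).$$

Take these points, with $m=m_t$, as the target grid. Let $\bar Y_j$ be the average target response at $T_j$, and let $\hat f$ minimize $\sum_js_j(\bar Y_j-g(T_j))^2$ over $g\in V$. Define

$$\Psi_{\rm C}(u)=\min_{0\le J\le u\wedge n}\{\tau_J/n+\mu(J)\}.$$

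**Theorem 2.3 (Upper bound under a common design).** *There is $c>0$ such that, with $V$ chosen as in Section 5.2, this guided procedure satisfies*

$$
\sup_{\mathcal P_\tau}\mathbb E\|\hat f-f\|^2\lesssim R_{\rm C}\big(\Psi_{\rm C}(cm_t)\big),\qquad
\sup_{\mathcal G_\tau}\mathbb E\|\hat f-f\|^2\lesssim R_{\rm C}\big(\tau_{\lfloor c(m_t\wedge n)\rfloor}/n\big).
$$

### 2.2. Matching lower bound

**Theorem 2.4 (Lower bound under a common design).** *For every $\tau$, the following hold.*

*(a) For guided grids,*
$$\mathfrak R(\mathcal P_\tau)\gtrsim R_{\rm C}\big(\Psi_{\rm C}(120m_t)\big),\qquad \mathfrak R(\mathcal G_\tau)\gtrsim R_{\rm C}\big(\tau_{120(m_t\wedge n)}/n\big).$$

*(b) For every fixed grid, $\mathfrak R(\mathcal G_\tau)\gtrsim R_{\rm C}(1/n)$.*

Call $\tau$ *regular* if $\tau_{2J+1}\ge c'\tau_J$ for all $J$ and a fixed $c'>0$, or if $\tau_J=\mathbb 1\{J<J_0\}$ for a fixed rank $J_0$. For regular $\tau$, part (a) matches Theorem 2.3. In the first case, rescaling an index by a constant changes $\tau$ by a bounded factor. In the second, the two bounds agree when $m_t$ and $n$ exceed a constant. The only remaining gap is in the Gaussian bound, when $n$ is below a constant multiple of $J_0$.

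For example, if $\tau_J=(1+J)^{-\gamma}$, a guided grid replaces $1/n$ over $\mathcal P_\tau$ by

$$\frac1n\Big\{m_t^{-\gamma}+\Big(\frac{\log(en)}n\Big)^{\gamma/(\gamma+1)}\Big\}.$$

Part (b) is the lower bound of Cai, Kim and Pu, together with the observation that one Gaussian factor is enough to produce it. That factor may vanish at every target design point.

## 3. Transfer from few source subjects under an independent design

### 3.1. Methodology and upper bound

Under an independent design, no guidance is needed. The functions in $V$ may be highly localized, however, which can make least squares unstable. We use a clipped stochastic approximation instead. Write $[g]$ for $g$ clipped to $[-M,M]$. Let $k_V(x,y)=\sum_lv_l(x)v_l(y)$, where $(v_l)$ is an orthonormal basis of $V$.

**Algorithm 2: fitting the target in $V$.** Start from $g_0=0$. For $i=1,\dots,n_t$, with $g=g_{i-1}$, set

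$$
g_i=g+\frac{4\kappa}{i+8\kappa^4}\Big\{\frac1{m_t}\sum_j\big(Y^{[t]}_{ij}-[g](T^{[t]}_{ij})\big)k_V(T^{[t]}_{ij},\cdot)-P_V(g-[g])\Big\}.
$$

Output $\hat f_V=[g_{n_t}]$.

**Proposition 3.1.** *For every fixed finite-dimensional space $V$,*

$$\mathbb E\|\hat f_V-f\|^2\lesssim\operatorname{dist}^2(f,V)+\frac{\dim V}{N_t}+\frac1{n_t}.$$

For Gaussian sources, define $\Psi_{\rm G}(u)=\min_{0\le J\le u}\{\tau_J/n+J/N_t\}$.

**Theorem 3.2 (Upper bound under an independent design).** *With $V$ chosen as in Section 5.3,*

$$
\sup_{\mathcal P_\tau}\mathbb E\|\hat f_V-f\|^2\lesssim R_{\rm I}(\Psi_{\rm I}),\qquad
\sup_{\mathcal G_\tau}\mathbb E\|\hat f_V-f\|^2\lesssim R_{\rm I}\big(\Psi_{\rm G}(n/40)\big).
$$

### 3.2. Matching lower bound

Call an estimator *source-affine* if it has the form $u_0+\sum_{i,j,k}Y^{[s,k]}_{ij}u_{ijk}$. The functions $u_0$ and $u_{ijk}$ may depend arbitrarily on the target sample, the design points and independent randomization. The transfer estimator of Cai, Kim and Pu, with given bandwidths and without thresholding, is of this form.

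**Theorem 3.3 (Lower bound under an independent design).** *For every $\tau$,*

$$\mathfrak R(\mathcal P_\tau)\gtrsim R_{\rm I}(\Psi_{\rm I}),\qquad \mathfrak R(\mathcal G_\tau)\gtrsim R_{\rm I}\big(\Psi_{\rm G}(2n)\big).$$

*Moreover, every source-affine estimator has maximal risk $\gtrsim R_{\rm I}(1/n)$ over $\mathcal G_\tau$.*

Thus $\mathfrak R(\mathcal P_\tau)\asymp R_{\rm I}(\Psi_{\rm I})$ for all sample sizes and all $\tau$. The table gives the order of the term that replaces $1/n$, with constants depending on $J_0$ or $\gamma$.

| Source spectrum | Over $\mathcal P_\tau$ | Over $\mathcal G_\tau$ |
|---|---|---|
| Unrestricted | $\frac1n$ | $\frac1n$ |
| Fixed rank $J_0$ | $\frac1n\wedge\big(\frac1{N_t}+\frac{\log(en)}{n^2}\big)$ | $\frac1n\wedge\frac1{N_t}$, if $n\ge40J_0$ |
| $\tau_J=(1+J)^{-\gamma}$ | $\frac1n\big\{1\wedge\big(\frac n{N_t}+\frac{\log(en)}n\big)\big\}^{\frac\gamma{\gamma+1}}$ | $\frac1n\big(1\wedge\frac n{N_t}\big)^{\frac\gamma{\gamma+1}}+n^{-\gamma-1}$ |

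Over $\mathcal P_\tau$, the last two rows have a phase transition at $n^2\asymp N_t\log n$. Below it, the correction is limited by factors that the sources have not displayed. Above it, the correction is limited by the amount of target data.

The conditions for effective transfer also change. Suppose $\beta>\alpha$, $m_t\ll n_t^{1/(2\alpha)}$ and $N_s\gg N_t$. In the unrestricted model, transfer improves the rate exactly when $n\gg N_t^{2\alpha/(2\alpha+1)}$. At fixed rank, it does so exactly when

$$\frac{n}{\sqrt{\log(en)}}\gg N_t^{\alpha/(2\alpha+1)} .$$

The required number of subjects is essentially the square root of the unrestricted one. For Gaussian curves of rank $J_0$, it is enough to have $40J_0$ subjects.

As an example of infinite rank, take $\gamma=1$, the spectral decay of Brownian motion. Let $\alpha=1$, $\beta=2$, $m_t=1$, $n\asymp N_t^{1/2}$ and $m_s\ge N_t$. Source-affine estimators cannot beat the target-only rate $N_t^{-2/3}$, whereas the minimax rate is $N_t^{-3/4}\sqrt{\log N_t}$.

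### 3.3. Adaptive estimation

The following procedure uses only $M$, $\kappa$ and $d$. If $n_t=1$, it outputs zero.

**Algorithm 3: adaptive transfer.**

1. Split the target subjects into training and validation halves.
2. Let $b,q\le8N_t$ and $D\le N_s\wedge2^{N_t}$ range over powers of two. Run Algorithm 2 on the training half with every space $S_b$ and, if $n\ge3$, every space $V(D,b,q)$.
3. Output the candidate with the smallest sum of squared residuals on the validation half.

**Theorem 3.4 (Adaptive estimation under an independent design).** *Algorithm 3 attains both bounds of Theorem 3.2, simultaneously for all $\alpha,\beta\in(0,d]$, all $L$ and all $\tau$.*

Every fixed source covariance has finite trace, so it admits an envelope with $\tau_J\to0$. Fixing a large $J$ in (1) then gives

$$\Psi_{\rm I}=o(1/n)+o\big(N_t^{-2\beta/(2\beta+1)}\big)\qquad\text{as }n,N_t\to\infty .$$

Algorithm 3 therefore improves on the term $1/n$ at every fixed source covariance. That term is necessary only along covariances that change with the sample sizes.

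## 4. Discussion

In conventional functional mean estimation, restricting the source of between-subject variation to one direction does not change the minimax rate. In transfer learning it does. The source curves reveal the directions in which their own average is likely to be wrong, and the target sample can measure the error in those directions.

Several questions remain. The bounds for guided grids and for Gaussian curves differ by a constant factor in the index of $\tau$, which matters for exponentially decaying spectra. The guided procedure needs no spectral information to construct $V(D,b,q)$, but its choice of $D$ and its decision to transfer are not adaptive. We have not treated a common grid drawn at random without seeing the sources. Finally, the algorithms were designed to establish rates, and their finite-sample performance has not been studied.

## 5. Proofs

### 5.1. Proof of Proposition 2.1

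We start with a deterministic lemma. Its use of leave-one-out leverages follows the analysis of ridge regression by Mourtada and Rosasco (2022).

**Lemma 5.1.** *Let $w_1,\dots,w_N$ be vectors in a Euclidean space, and let $q\ge2J\ge2$. Let $Q_i$ project onto the orthogonal complement of the leading $q$-dimensional eigenspace of $\sum_{j\ne i}w_j\otimes w_j$, with the convention of Algorithm 1. Put $\Delta=\min_{\dim E\le J}\sum_i\operatorname{dist}^2(w_i,E)$. Then*

$$\sum_i\|Q_iw_i\|^2\le8\Delta+\max_{|B|\le4J}\sum_{i\in B}\|w_i\|^2 .$$

*Proof.* Let $S=\sum_iw_i\otimes w_i$ and $S_{-i}=S-w_i\otimes w_i$. Then $\Delta$ is the sum of the eigenvalues of $S$ after the first $J$. Take $t>\Delta/J$. The $(2J+1)$st eigenvalue of $S$, and hence of $S_{-i}$, is at most $t$. Therefore $Q_i\preceq2t(S_{-i}+tI)^{-1}$.

The leverages $h_i=\langle w_i,(S+tI)^{-1}w_i\rangle$ satisfy $\sum_ih_i\le J+\Delta/t\le2J$, so at most $4J$ of them exceed $1/2$. For those indices, use $\|Q_iw_i\|\le\|w_i\|$. For the others, the Sherman–Morrison formula gives

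$$\|Q_iw_i\|^2\le\frac{2th_i}{1-h_i}\le4th_i .$$

These terms sum to at most $8tJ$. Let $t\downarrow\Delta/J$. ∎

*Step 1: reconstruction of the curves.* We claim that $G=\int\varphi\varphi^\top d\nu\succeq c_1I$. Under an independent design, this follows from $\eta_s\ge1/\kappa$.

Under a common design, let $p$ be a polynomial of degree at most $d$ on one cell. By Markov's inequality for polynomials, $|p|\ge\|p\|_\infty/2$ on a subinterval of length $1/(4d^2D)$. Since $D\le c_1m_s$, the gap condition places at least $m_s/(8\kappa d^2D)$ grid points there. Hence $\int p^2d\nu\ge c_1\|p\|_\infty^2/D\ge c_1\int p^2$ on the cell, which proves the claim. In this design $\tilde G=\hat G=G$.

Define $Rg=\varphi^\top\tilde G^{-1}\int g\varphi\,d\nu$. Then $\|Rg\|\lesssim\|g\|_\nu$. Under a common design, this holds because $R$ is the $L^2(\nu)$ projection onto $S_D$ and $G\succeq c_1I$. Under an independent design, it follows from Bessel's inequality applied to $g\eta_s$.

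The matrix $\tilde G$ is the Frobenius projection of $\hat G$ onto the convex set of matrices $\succeq c_1I$. Thus $\|\tilde G-G\|_F\le\|\hat G-G\|_F$. Since $|\varphi(x)|^2\lesssim D$, we also have $\mathbb E\|\hat G-G\|_F^2\lesssim D^2/N_s$.

For $g\in\mathcal H_\alpha$, choose $p=\varphi^\top z$ with $\|g-p\|_\infty\lesssim D^{-\alpha}$. Then $Rp-p=\varphi^\top\tilde G^{-1}(G-\tilde G)z$. The matrices are block diagonal, and each cell's block of $z$ has squared norm $\lesssim1/D$. Consequently,

$$\|Rg-g\|\lesssim\omega:=b^{-\beta}+D^{-\alpha}+D^{-1/2}\|\hat G-G\|_F,\qquad \mathbb E\omega^2\lesssim\rho .$$

Let $\mathcal F$ be generated by the permutation and $\hat G$. Put $A=(I-P_{S_b})R$ and $f_\perp=(I-P_{S_b})f$. For a subject $i\in I_1\cup I_2$ from source $k$, write

$$W_i=f_\perp+a_i+U_i,\qquad U_i=AZ_i+e_i,\qquad a_i=(I-P_{S_b})(Rf^{[s,k]}-f).$$

Because $f-f^{[s,k]}\in\mathcal H_\beta$, we have $\|a_i\|\lesssim\omega$. Given $\mathcal F$ and the curves, $e_i$ is an average of $m_s$ independent centered terms, so

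$$\mathbb E\big[\|e_i\|^2\mid\mathcal F,\text{curves}\big]\lesssim\frac D{m_s}\big(1+\|Z_i\|_\nu^2\big). \tag{2}$$

*Step 2: reduction to one new subject.* Let $Q=I-P_{\hat E}$. The definition of $V$ gives $\operatorname{dist}(f,V)\le\|Q(\bar W-f_\perp)\|$. Given $\mathcal F$ and the data in $I_1$, the $U_i$ with $i\in I_2$ are independent and centered. With $*$ denoting the first subject of $I_2$,

$$\mathbb E\operatorname{dist}^2(f,V)\lesssim\rho+n^{-1}\mathbb E\|QU_*\|^2. \tag{3}$$

The bound $\mathbb E\|U_*\|^2\lesssim1+D/m_s$ proves the case $J=0$. From now on, $J\ge1$.

*Step 3: the class $\mathcal P_\tau$.* Conditional centering gives $\mathbb E\|QU_*\|^2\le\mathbb E\|QW_*\|^2$. The vectors $W_i$, $i\in I_1\cup\{*\}$, are exchangeable because of the random permutation. Apply Lemma 5.1 to them, with $J+1$ in place of $J$. Its left side has expectation $(\bar n+1)\mathbb E\|QW_*\|^2$.

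To bound $\Delta$, use the space spanned by $f_\perp$ and the images under $A$ of the first $J$ eigenfunctions of the averaged covariance. Each permuted subject comes from a uniformly distributed source, so

$$\mathbb E\Delta\lesssim n(\rho+\tau_J+D/m_s).$$

Jensen's inequality gives $\mathbb Ee^{\|Z_i\|_\nu^2}\le2$. With $t=\log(en/J)$, it follows that $\mathbb E(\|Z_i\|_\nu^2-t)_+\le2e^{-t}\le J/n$. For $|B|\le4(J+1)$,

$$\sum_{i\in B}\|W_i\|^2\lesssim Jt+\sum_i\big\{\omega^2+\|e_i\|^2+(\|Z_i\|_\nu^2-t)_+\big\}.$$

Therefore $\mathbb E\|QU_*\|^2\lesssim\rho+\tau_J+D/m_s+Jt/n$. Substitution into (3) proves the first bound.

*Step 4: the class $\mathcal G_\tau$.* The centered curves are now identically distributed and independent of $\mathcal F$. Let $\xi_i\sim N(0,I_{J+1})$ contain their first standardized Karhunen–Loève scores, with independent dummy scores for vanishing eigenvalues. Then

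$$W_i=f_\perp+F\xi_i+r_i,\qquad r_i=a_i+AZ_i'+e_i .$$

Here $F$ is an $\mathcal F$-measurable linear map. The remainder $Z_i'$ is independent of the scores, and $\mathbb E\|Z_i'\|_\nu^2\le\tau_J$.

Since $q\ge J+2$, optimality of principal components gives $\sum_{I_1}\|QW_i\|^2\le\sum_{I_1}\|r_i\|^2$. Let $\Lambda$ be the smallest eigenvalue of $\sum_{I_1}(\xi_i-\bar\xi)(\xi_i-\bar\xi)^\top$, where $\bar\xi$ is the average over $I_1$. Then

$$\Lambda\|QF\|_F^2\le\sum_{I_1}\|Q(f_\perp+F\xi_i)\|^2\le4\sum_{I_1}\|r_i\|^2. \tag{4}$$

We use Proposition 10.4 of Halko, Martinsson and Tropp (2011). For $k\ge2$ and $p\ge4$, the smallest singular value $\sigma$ of a $k\times(k+p)$ standard Gaussian matrix satisfies

$$\mathbb P\{\sigma^{-1}\ge te\sqrt{k+p}/(p+1)\}\le t^{-p}\qquad(t\ge1).$$

Here $\Lambda$ has the law of $\sigma^2$ with $k=J+1$ and $p=\bar n-J-2\ge n/5\ge8$. Hence $\mathbb E\Lambda^{-2}\lesssim n^{-2}$.

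Divide (4) by $\Lambda$ and take expectations. Both $\omega$ and $Z_i'$ are independent of $\Lambda$. For $e_i$, use (2) and the Cauchy–Schwarz inequality. This gives $\mathbb E\|QF\|_F^2\lesssim\rho+\tau_J+D/m_s$. Since $\xi_*$ is independent of $(Q,F)$, the same bound holds for $\mathbb E\|QU_*\|^2$. Now apply (3). ∎

### 5.2. Proofs of Lemma 2.2 and Theorem 2.3

*Proof of Lemma 2.2.* We reproduce the argument of Dolbeault and Chkifa with the constants used here. Let $v$ be the vector of an orthonormal basis of $V$, and start from $B=(\dim V)I$. Given $B\succ0$ with $\operatorname{tr}B^{-1}=1$, set

$$H=(B-I/4)^{-1},\qquad t=\operatorname{tr}H-1,\qquad w(x)=v(x)^\top(H^2/t-H)v(x).$$

We have $B^{-1}\preceq H\preceq\frac43B^{-1}$ and $0<t=\frac14\operatorname{tr}(HB^{-1})\le\frac14\operatorname{tr}H^2$. Thus $\int w\ge4-4/3>2$.

Draw $T$ with density proportional to $w_+$, and put $s=1/w(T)$. Then $\mathbb E[sg(T)^2\mid B]\le\|g\|^2/2$. Replace $B$ by $B-I/4+sv(T)v(T)^\top$. This matrix is positive definite, and by the Sherman–Morrison formula its inverse has trace $\operatorname{tr}H-t=1$.

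After $m$ steps, $\sum_js_jv(T_j)v(T_j)^\top\succeq(m/4-\dim V)I\succeq(m/8)I$. Multiply the weights by $8/m$. ∎

*Proof of Theorem 2.3.* The function $\hat f-P_Vf$ is the weighted projection of the values $\bar Y_j-P_Vf(T_j)$ onto $V$. Given the grid, $\bar Y_j$ has mean $f(T_j)$ and variance at most $2/n_t$. Apply Lemma 2.2, using its second inequality for $g=f-P_Vf$ and for $g=1$. Conditionally on $V$,

$$\mathbb E\|\hat f-P_Vf\|^2\le\mathbb E\sum_js_j\big(\bar Y_j-P_Vf(T_j)\big)^2\le4\operatorname{dist}^2(f,V)+8/n_t .$$

Take $b=q=\lfloor m_t/(8(d+3))\rfloor$. If this is zero, the claimed rate has order one and $\hat f=0$ suffices. Otherwise, $V=S_b$ gives risk $\lesssim m_t^{-2\alpha}+1/n_t$. This already proves the theorem if $n<3$ or $c_1m_s<1$.

In the remaining case, consider $V(D,b,q)$ with $D=\lfloor N_s^{1/(2\alpha+1)}\wedge c_1m_s\rfloor$. Its dimension is at most $m_t/8$, and

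$$\rho\lesssim m_t^{-2\beta}+m_s^{-2\alpha}+N_s^{-2\alpha/(2\alpha+1)} .$$

For small $c$, every $1\le J\le cm_t$ satisfies $2J+2\le q$. Apply Proposition 2.1, and use whichever of the two spaces has the smaller bound over the class considered. ∎

### 5.3. Proofs of Proposition 3.1 and Theorems 3.2 and 3.4

*Proof of Proposition 3.1.* Condition on $g=g_{i-1}$, and let $H$ be the expression in braces in Algorithm 2. Because $|f|\le M$, the quantities $[g]-f$ and $g-[g]$ never have opposite signs. Hence

$$\mathbb EH=-P_V\{\eta_t([g]-f)+(g-[g])\}=-P_V\{w(g-f)\}$$

for a function $w$ with values in $[1/\kappa,\kappa]$.

Given also the curve $X_i^{[t]}$, the $m_t$ summands are independent. Since $\int k_V(x,x)\,dx=\dim V$, their contribution to the variance of $H$ is $\lesssim\dim V/m_t$. The curve itself contributes $\mathbb E\|P_V(\eta_tZ_i^{[t]})\|^2\le\kappa^2$. Thus $\mathbb E\|H-\mathbb EH\|^2\le v:=C(1+\dim V/m_t)$.

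Write $z=\operatorname{dist}^2(f,V)$ and $u=g-P_Vf$. Then

$$\langle u,w(g-f)\rangle\ge\frac{\|u\|^2}{2\kappa}-\frac{\kappa z}2,\qquad \|\mathbb EH\|^2\le\kappa^2(\|u\|^2+z).$$

Put $x_i=\mathbb E\|g_i-P_Vf\|^2$ and $t=i+8\kappa^4$. The step size $4\kappa/t$ is at most $1/(2\kappa^3)$, so expanding the square gives

$$x_i\le\Big(1-\frac2t\Big)x_{i-1}+\frac{8\kappa^2z}t+\frac{16\kappa^2v}{t^2}.$$

Let $B=\max(8\kappa^4M^2,16\kappa^2v)$. Since $x_0\le M^2$ and $\frac{t-2}{t(t-1)}+\frac1{t^2}\le\frac1t$, induction yields $x_i\le4\kappa^2z+B/t$. The final clipping cannot increase the error. ∎

*Proof of Theorem 3.2.* The space $S_b$ with $b\asymp N_t^{1/(2\alpha+1)}$ gives the target-only rate, which suffices if $n<3$. Otherwise, let $J$ attain the minimum in $\Psi_{\rm I}$ or in $\Psi_{\rm G}(n/40)$, according to the class. Take

$$D\asymp N_s^{1/(2\alpha+1)},\qquad b\asymp N_t^{1/(2\beta+1)},\qquad 2J+2\le q\le4J+4 .$$

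The space $V(D,b,q)$ is independent of the target sample and has dimension $\lesssim b+J$. Combine Propositions 2.1 and 3.1, and use the space with the smaller bound. ∎

*Proof of Theorem 3.4.* Assume $n_t\ge2$. Comparison with $J=0$ shows that the minimizing $J$ above is at most $N_t$. Capping $D$ at $2^{N_t}$ adds only $O(1/N_t)$ to the bound. Hence some candidate $g_*$ attains the bound of Theorem 3.2. There are $O(N_t^3)$ candidates, all bounded by $M$. Condition on them.

Let $N\asymp N_t$ be the number of validation observations. Choose $B=C\sqrt{\log(eN)}$ so that $\mathbb P(|Y|>B\mid T)\le N^{-2}$, and put $Y'=Y\mathbb 1\{|Y|\le B\}$. Then $|\mathbb E[Y-Y'\mid T]|\lesssim1/N$.

Let $F(x)$ be the average over validation subjects of $\mathbb E[Y'_{i1}\mid X_i,T_{i1}=x]$. Writing $\|\cdot\|_\eta$ for the $L^2(\eta_t)$ norm, we have $\mathbb E\|F-f\|_\eta^2\lesssim1/n_t$.

Condition also on the validation curves. For a candidate $g$, the $N$ variables $(Y'-g(T))^2-(Y'-g_*(T))^2$ are independent and bounded by $CB$. Their second moments are at most $CB^2\|g-g_*\|_\eta^2$, and their average has mean $\|g-F\|_\eta^2-\|g_*-F\|_\eta^2$. By Bernstein's inequality and a union bound, with probability at least $1-1/N$, every such average is within

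$$\tfrac14\|g-g_*\|_\eta^2+C\log^2(eN)/N$$

of its mean.

With probability at least $1-1/N$, no response is truncated. On both events, the selected candidate satisfies

$$\|\hat f-F\|_\eta^2\le3\|g_*-F\|_\eta^2+C\log^2(eN)/N .$$

Elsewhere its loss is at most $4M^2$. Therefore

$$\mathbb E\|\hat f-f\|^2\lesssim\mathbb E\|g_*-f\|^2+\frac1{n_t}+\frac{\log^2(eN_t)}{N_t},$$

and the last two terms are $\lesssim R_{\rm I}(0)$. ∎

### 5.4. Proofs of Theorems 2.4 and 3.3

Fix a nonzero $\psi\in C^\infty$ supported in $(0,1)$, with $0\le\psi\le1$. For a given $D$, put $\psi_l(x)=\psi(Dx-l+1)$ and $f_\theta=\sum_{l\le D}\theta_l\psi_l$. There is $c_0\in(0,1]$ such that, for $s\in\{\alpha,\beta\}$, we have $f_\theta\in\mathcal H_s$ whenever $\max_l|\theta_l|\le c_0D^{-s}$.

All errors below are $N(0,1/4)$. Unless stated otherwise, $\theta$ is uniform on $\{-\delta,\delta\}^D$, every target curve equals $f_\theta$, and all sources share one law with mean $f_\theta$. A source covariance of rank at most $J$ and pointwise variance at most $\tau_{J-1}$ satisfies the spectral condition.

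The following version of Assouad's argument covers guided grids.

**Lemma 5.2.** *Suppose that, under a prior on the model, the source data are a function of $(\Xi,O_1,\dots,O_D)$ and independent noise. Assume that $\Xi$ is independent of $\theta$, and that the pairs $(\theta_l,O_l)$ are independent given $\Xi$. Let $H_l(\Xi)$ be the Hellinger affinity between the conditional laws of $O_l$ given $\theta_l=\pm\delta$, and suppose*

$$D^{-1}\sum_l\mathbb EH_l^2\ge1/60 .$$

*Then the Bayes risk is $\gtrsim\delta^2$, provided that $N_t\delta^2\le D$ under an independent design, or $D\ge120m_t$ under a common design.*

*Proof.* Projection onto the $\psi_l$ reduces the loss to $\|\psi\|^2D^{-1}\sum_l(\hat\theta_l-\theta_l)^2$. Reveal $\Xi$ and all $O_l$. For two equally likely values $\pm\delta$ with likelihoods $p_+$ and $p_-$, the expected posterior variance is

$$\delta^2\int\frac{2p_+p_-}{p_++p_-}\ge\delta^2\Big(\int\sqrt{p_+p_-}\Big)^2,$$

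by the Cauchy–Schwarz inequality.

Under an independent design, the cells remain independent given $\Xi$ and the target design. If cell $l$ contains $N_l$ target points, their responses multiply the squared affinity by at least $e^{-4\delta^2N_l}$. This factor is independent of $\Xi$, and its expectation is at least $e^{-4\kappa}$ by Jensen's inequality.

Under a common design, condition also on the source noise and the randomization, which determines the grid. The $\theta_l$ remain independent, with conditional variances at most $\delta^2$. The target responses change the posterior in at most $m_t$ cells. The expected sum of posterior variances is therefore at least $\delta^2(D/60-m_t)\ge\delta^2D/120$. ∎

Set $D_*=120m_t$ under a common design and $D_*=\lceil N_t^{1/(2\alpha+1)}\rceil$ under an independent design. Put $r=c_0^2D_*^{-2\alpha}$, which has the order of the target-only nonparametric term. If $D\ge D_*$ and $\delta\le c_0D^{-\alpha}$, the last condition of Lemma 5.2 holds. Since $r\wedge(x+y)\le(r\wedge x)+(r\wedge y)$, we may treat the terms separately.

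*Step 1: terms that do not involve $\tau$.* In this step the source curves are deterministic, so all laws belong to $\mathcal G_\tau$.

First let the source curves be zero. Constant target curves with law $N(\pm c/\sqrt{n_t},1/4)$ give the bound $1/n_t$ by the two-point argument. Next apply Lemma 5.2 with $H_l=1$, $D=D_*$ and $\delta=c_0D^{-\alpha}$, after replacing $\alpha$ by $\alpha\vee\beta$ in both choices. This gives the minimum of the two target nonparametric terms.

Now let every source curve equal $f_\theta$. Take $\Xi$ to be the source design and $O_l$ the source responses in cell $l$. If there are $N_l'$ such responses, then $H_l^2\ge e^{-4\delta^2N_l'}$. Choose $D=D_*\vee\lceil N_s^{1/(2\alpha+1)}\rceil$ and $\delta=c_0D^{-\alpha}$. Jensen's inequality gives $D^{-1}\sum_lH_l^2\ge e^{-4}>1/60$, so the risk is $\gtrsim r\wedge N_s^{-2\alpha/(2\alpha+1)}$.

Under a common design, we may instead choose $D=D_*\vee2m_s$. At least half of the cells then have $H_l=1$, which gives $r\wedge m_s^{-2\alpha}$.

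*Step 2: known Gaussian factors.* Let the source curves be

$$X_i=\sum_{l\le D}\big(\theta_l+\tfrac12\sqrt{\tau_{D-1}}\,\xi_{il}\big)\psi_l,$$

with independent standard normal $\xi_{il}$. These laws belong to $\mathcal G_\tau$. Let $O_l$ contain the $n$ coefficients of $\psi_l$. If $\delta^2\le\tau_{D-1}/n$, then $H_l^2\ge e^{-4}$.

Under a common design, $D=D_*$ gives

$$\mathfrak R(\mathcal G_\tau)\gtrsim r\wedge\frac{\tau_{D_*-1}}n. \tag{5}$$

Under an independent design, take $D=J\wedge D_*$ and $\delta^2=r\wedge(\tau_{D-1}/n)\wedge(D/N_t)$. Since $D_*/N_t\ge r$, for every $J\ge1$,

$$\mathfrak R(\mathcal G_\tau)\gtrsim r\wedge\frac{\tau_{J-1}}n\wedge\frac J{N_t}. \tag{6}$$

*Step 3: unknown factors.* Take $D=D_*$. Enlarge the prior by independent variables $g_{jl}$ with density $\cos^2(\pi x/2)$ on $[-1,1]$, and set

$$X_i=f_\theta+\sum_{j\le J}\xi_{ij}\phi_j,\qquad \phi_j=\sum_{l\le D}g_{jl}\psi_l .$$

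The score vectors $\xi_i$ are i.i.d. and centered, with a law specified below that does not depend on $(\theta,g)$. Let $\Xi$ be the $n\times J$ matrix of scores.

Suppose that, with probability at least $1/3$, there is a vector $u=u(\Xi)$ with

$$\Xi u=\mathbf 1,\qquad |u|\le B .$$

On this event, put $O_l=(g_{jl})_{j\le J}+\theta_lu$. The coefficient of $\psi_l$ in $X_i$ is exactly $\xi_i^\top O_l$. A change in the mean can thus be absorbed by the factors without changing any sampled curve. Off this event, let $O_l$ reveal $\theta_l$ and $(g_{jl})_j$.

The square root of the density of $g_{jl}$ has a derivative with squared $L^2$ norm $\pi^2/4$. Its translates by $\pm\delta u_j$ therefore have affinity at least $1-\pi^2\delta^2u_j^2/2$. Hence $H_l\ge1-\pi^2\delta^2|u|^2/2$ on the event. With $\delta^2=r\wedge(\pi B)^{-2}$, we get $\mathbb EH_l^2\ge1/12$. By Lemma 5.2, the Bayes risk is

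$$\gtrsim r\wedge B^{-2}. \tag{7}$$

We apply this bound to two score distributions.

*Rare types.* Let $1\le J\le n$ and $\tau_{J-1}>0$. Each subject has type $j$ with probability $1/(2n)$ for $j\le J$, and otherwise has no type. Put $p=J/(2n)\le1/2$ and

$$\xi_{ij}=h\Big(\mathbb 1\{i\text{ has type }j\}-\frac1{2n}\Big),\qquad h^2=\frac{\log(en/J)}8\wedge\frac{\tau_{J-1}}p .$$

The covariance has rank at most $J$ and pointwise variance at most $h^2p\le\tau_{J-1}$. Moreover, $|Z(x)|\le hp$ for a subject without a type, and $|Z(x)|\le2h$ otherwise. Thus

$$\mathbb Ee^{Z(x)^2}\le e^{h^2p^2}+pe^{4h^2}\le e^{1/32}+\sqrt{ep/2}<2,$$

and every law in the prior belongs to $\mathcal P_\tau$.

Let $\mathcal U$ be the set of types absent from the sample. Since $\mathbb E|\mathcal U|\ge J/2$ and $|\mathcal U|\le J$, we have $|\mathcal U|\ge J/4$ with probability at least $1/3$. On that event, $u_j=-2n\mathbb 1\{j\in\mathcal U\}/(h|\mathcal U|)$ satisfies $\Xi u=\mathbf 1$ and $|u|^2\le16n^2/(h^2J)$. By (7),

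$$\mathfrak R(\mathcal P_\tau)\gtrsim r\wedge\frac{\tau_{J-1}}n\wedge\mu(J). \tag{8}$$

*Gaussian scores.* Suppose $\tau_{2n}>0$. Take $J=2n+1$ and independent $\xi_{ij}\sim N(0,\tau_{2n}/(4J))$. Every resulting law belongs to $\mathcal G_\tau$. For $u=\Xi^\top(\Xi\Xi^\top)^{-1}\mathbf 1$, the formula for the mean of an inverse Wishart matrix gives

$$\mathbb E|u|^2=\frac{4J}{\tau_{2n}}\cdot\frac n{J-n-1}\le\frac{12n}{\tau_{2n}} .$$

Markov's inequality and (7) yield

$$\mathfrak R(\mathcal G_\tau)\gtrsim r\wedge\frac{\tau_{2n}}n. \tag{9}$$

*Step 4: combining the bounds.* Let $e(J)$ be nondecreasing with $e(0)=0$, and let $J_*\ge1$ be the first index with $e(J_*)\ge\tau_{J_*}/n$. For an integer $k$, evaluation at $J_*$ and $J_*-1$, or at $k$, shows that

$$
\min_{0\le J\le k}\Big\{\frac{\tau_J}n+e(J)\Big\}\le
\begin{cases}
2\{e(J_*)\wedge(\tau_{J_*-1}/n)\}&\text{if }J_*\le k,\\
2\tau_k/n&\text{if }J_*>k .
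\end{cases}
$$

If $e\ge\mu$, then $J_*\le n$, because $\mu(n)=1/n$. There are three applications.

- For $\Psi_{\rm I}$, take $e(J)=J/N_t+\mu(J)$ and $k=n$, and use (6) and (8).
- For $\Psi_{\rm G}(2n)$, take $e(J)=J/N_t$ and $k=2n$, and use (6) and (9).
- For $\Psi_{\rm C}(120m_t)$, take $e=\mu$ and $k=D_*\wedge n$, and use (8) and (5).

The Gaussian bound for guided grids follows directly from (5) and (9). Together with Step 1, this proves Theorem 2.4(a) and the minimax bounds in Theorem 3.3.

*Step 5: fixed grids.* Take $D=2m_t$, and let $\phi$ be the sum of the $\psi_l$ over cells without a target design point. Then $\|\phi\|^2\ge\|\psi\|^2/2$. Let the target curves be $\theta\phi$ and the source curves be $(\theta+\xi_i/2)\phi$, with standard normal $\xi_i$. Take $\theta=\pm\delta$, where $\delta^2=c_0^2D^{-2\alpha}\wedge n^{-1}$.

Both laws belong to every $\mathcal G_\tau$. The target data have the same distribution under both, and the squared affinity of the source data is at least $e^{-4}$. The risk is therefore $\gtrsim m_t^{-2\alpha}\wedge n^{-1}$. With Step 1, this proves Theorem 2.4(b).

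*Step 6: source-affine estimators.* Apply Step 2 with $\tau\equiv1$ and $D=D_*$. Every estimator has risk $\gtrsim r\wedge n^{-1}$ at some $\theta$, under the source covariance $\frac14\sum_l\psi_l\otimes\psi_l$.

This covariance is the average, over $s\in\{-1,1\}^D$, of the covariances $\frac14\phi_s\otimes\phi_s$, where $\phi_s=\sum_ls_l\psi_l$. When the means and the target law are held fixed, the risk of a source-affine estimator is an affine function of the source covariance. Its risk is thus at least as large under one of these rank-one Gaussian laws, each of which belongs to every $\mathcal G_\tau$. With Step 1, this completes the proof of Theorem 3.3. ∎
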